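# The Limits of Outer Optimizers in Local SGD: Drift, Parallelism, and Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD saves communication by letting each of $M$ workers take $H$ steps of SGD before an outer optimizer combines their models. Recent theory shows that a good outer optimizer can accelerate training and partly compensate for a poor inner learning rate $\eta$. We determine how much any outer optimizer can achieve. For smooth convex objectives, identically distributed data, and a given $\eta$, we find the minimax error up to logarithmic factors. The lower bound covers all randomized outer optimizers, including those that see every worker's model.

The rate contains a new term: client drift acts like gradient noise that averaging over workers cannot reduce. As a result, workers beyond the first $\max\{1,(\eta LH)^{-2}\}$ do not improve the worst-case rate, where $L$ is the smoothness constant. Drift also creates an error floor that no outer optimizer removes, and none reaches it substantially faster than plain outer gradient descent. Nesterov's method with capped momentum matches the lower bound. Finally, we show that the accelerated guarantee stated by Khaled et al. (2025) cannot hold for any outer optimizer, and we prove a corrected version.

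## 1 Introduction

When a model is trained on poorly connected machines, synchronizing after every gradient step is too slow. A common remedy is the FedOpt template (Reddi et al., 2021), which underlies DiLoCo (Douillard et al., 2023). Workers train on their own for a while, and a server then decides where they should restart. Algorithm 1 gives the template with SGD on the workers and no restriction on the server.

> **Algorithm 1: Local SGD with an arbitrary outer optimizer**
>
> Start from $x_0=0$. For $r=0,\dots,R-1$:
>
> 1. Each worker $m\le M$ starts at $y_{m,r,0}=x_r$.
> 2. For $h=0,\dots,H-1$, it draws a fresh stochastic gradient and sets $y_{m,r,h+1}=y_{m,r,h}-\eta\, g(y_{m,r,h})$.
> 3. The server computes $x_{r+1}$ from all models $y_{m,r',H}$ with $r'\le r$, and from a random seed.
>
> Output $x_R$.

Khaled et al. (2025) analyze gradient descent, momentum, and Nesterov acceleration in step 3, with guarantees that depend on $\eta$. They find that a large outer learning rate compensates for a small inner one, and they state that outer acceleration reduces the effect of drift. In their language model experiments, the gain from adding workers levels off quickly.

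These findings concern particular update rules. They leave open which effects of drift a better server could remove, and which are already built into the models that the workers send back.

**Contributions.** We answer this question under the assumptions of Khaled et al.

- We prove a lower bound for every outer optimizer and every inner learning rate (Theorem 1). It can exceed the best lower bound for general distributed algorithms by a polynomial factor in $R$.
- We match it up to logarithmic factors with a simple outer optimizer (Theorem 2). The resulting minimax rate (Corollary 1) determines how many workers are useful and for how long acceleration helps.
- We disprove the accelerated guarantee of Khaled et al. and give a valid bound for their method (Proposition 1).

## 2 Related Work

For Local SGD with plain averaging, lower bounds were proved by Woodworth et al. (2020) and sharpened by Glasgow et al. (2022). Their constructions use the bias that noise creates near a change in curvature. We use the same source of bias, but their arguments follow one server rule and do not exclude a server that estimates the bias and corrects it. Patel et al. (2026) give lower bounds for plain averaging with heterogeneous data. Charles and Konečný (2021) and Wang (2026) study the fixed-point bias caused by heterogeneity. Sharma et al. (2026) characterize the stability of outer Nesterov momentum on random quadratics.

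The closest result that covers every server is that of Woodworth et al. (2021), which we state in Section 3.2. It also allows arbitrary worker algorithms, so it cannot depend on $\eta$.

Our upper bound builds on optimization with inexact oracles (Devolder et al., 2014). Trading acceleration against accumulated error is the idea behind intermediate gradient methods (Devolder et al., 2013; Dvurechensky and Gasnikov, 2016). Lower bounds in that model let an adversary choose the oracle error. Here every stochastic gradient is unbiased, so SGD itself must produce the error.

We also use several known tools. These are chain constructions and their smoothing (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015), random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020), and a radial function that masks distant queries (Diakonikolas and Guzmán, 2019). Storing a history in spare coordinates of the iterate appears in, for example, Schliserman et al. (2024).

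## 3 Theory

We fix the setting, state the lower and upper bounds, and then return to the accelerated method of Khaled et al. Complete proofs are in the supplementary material.

### 3.1 Preliminaries

Fix $L,D,\sigma,\eta>0$. An *instance* is a function $f:\mathbb R^d\to\mathbb R$, in any finite dimension, together with a stochastic gradient oracle.

**Assumption 1.** The function $f$ is convex and $L$-smooth, and it has a minimizer $x_*$ with $\|x_*\|\le D$.

**Assumption 2.** A query at $y$ returns a fresh sample $g(y)$ whose law depends only on $y$, with $\mathbb E g(y)=\nabla f(y)$ and $\mathbb E\|g(y)-\nabla f(y)\|^2\le\sigma^2$.

All workers use the same oracle. An *outer optimizer* is any measurable rule for step 3 of Algorithm 1, specified in each dimension. It may know all the parameters. Its *error* is $\mathbb Ef(x_R)-f(x_*)$. We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants, and set

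$$
\rho=\eta\sigma\sqrt H,\qquad L_\eta=\min\Big\{L,\frac1{\eta H}\Big\}.
$$

The *drift radius* $\rho$ bounds the root-mean-square distance of a worker from its mean position during a round.

### 3.2 Main lower bound

**Existing results.** Woodworth et al. (2021, Theorem 1) consider all randomized algorithms in which $M\ge2$ workers each make $H$ oracle queries in each of $R$ rounds. They show that every such algorithm has, on some instance, error at least a constant times

$$
\frac{LD^2}{H^2R^2}+\min\Big\{\frac{\sigma D}{\sqrt{MRH}},LD^2\Big\}+\min\Big\{\frac{LD^2}{R^2\log^2M},\frac{\sigma D}{\sqrt{RH}}\Big\}. \tag{1}
$$

With many workers, this is at most of order $LD^2/R^2$. It therefore allows an outer optimizer that keeps the accelerated rate however far the workers drift.

**New analysis.** Our main theorem rules this out.

**Theorem 1.** *Let $H\ge9$ and $\ell=\min\{D,\ \rho/(50+5\log R)\}$. For all $M,R\ge1$ and every outer optimizer, there is an instance satisfying Assumptions 1 and 2 on which*

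$$
\mathbb Ef(x_R)-f(x_*)\gtrsim\frac{L_\eta D^2}{R^2}+\min\Big\{\frac{\sigma D}{\sqrt{MRH}},LD^2\Big\}+\frac{L_\eta\ell D}{\sqrt R}+L_\eta\ell^2 .
$$

Some condition on $H$ is needed, because for $H=1$ the server receives unbiased gradients. Combining Theorem 1 with Theorem 2 below gives the minimax rate. Define

$$
\mathcal R=\frac{L_\eta D^2}{R^2}+\frac{\sigma D}{\sqrt{MRH}}+\frac{L_\eta\rho D}{\sqrt R}+L_\eta\rho^2. \tag{2}
$$

**Corollary 1.** *Suppose that $H\ge9$, $\eta\le1/L$, $\rho\le D$, and $\sigma\le LD\sqrt{MRH}$. Then*

$$
\frac{\mathcal R}{\log^2(2R)}\ \lesssim\ \inf_{\text{outer optimizers}}\ \sup_{\text{instances}}\ \big[\mathbb Ef(x_R)-f(x_*)\big]\ \lesssim\ \mathcal R\log(e+\eta LH).
$$

**Implications.** We ignore logarithmic factors in this discussion.

*(a) The inner learning rate caps the number of useful workers.* Since $L_\eta\rho=\min\{1,\eta LH\}\,\sigma/\sqrt H$, the two middle terms of (2) combine into

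$$
\frac{\sigma D}{\sqrt{M_{\rm eff}RH}},\qquad M_{\rm eff}=\min\Big\{M,\ \max\big\{1,(\eta LH)^{-2}\big\}\Big\}.
$$

For large $M$, linear speedup in this term requires $\eta\lesssim1/(LH\sqrt M)$. If $\eta LH\ge1$, one worker gives the same minimax rate as any number of workers.

*(b) Drift creates a floor for every server.* Even with unlimited computation and access to the individual models, a server cannot guarantee error below $L_\eta\rho^2=\min\{1,\eta LH\}\,\eta\sigma^2$.

*(c) Acceleration ends long before the floor.* With many workers, the optimal error decays as $R^{-2}$ until $R\approx(D/\rho)^{2/3}$. It then decays as $R^{-1/2}$, as on a nonsmooth problem, and reaches the floor at $R\approx(D/\rho)^2$. Outer gradient descent reaches the floor in the same number of rounds, by (9) below with $K=1$.

The third term of (2) does not follow from (1) and the floor. For example, take $L=D=\eta H=1$, $\rho=1/R$, and $M\ge R$. Then (1) and the floor are both $O(R^{-2})$, while the minimax rate is $R^{-3/2}$.

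**Proof sketch for Theorem 1.** We use a smooth relative of $\max_j q_j$. At a point where the undiscovered coordinates are tied, its gradient has a small positive component on all of them. This component reveals the direction of the minimizer, and unbiased noise cannot remove it from the expectation of a single step.

We make it cancel over the $H$ steps. For each coordinate, the function has two auxiliary planes, which we call *gates*. Moving away from the origin in one gate makes the revealing component negative. Moving away in the other makes it positive. Symmetric noise perpendicular to the current gate vector increases its norm deterministically, so unbiased noise can control the gates. The intermediate value theorem then gives a noise level at which each worker's total displacement in the revealing direction is exactly zero.

This must work from every point that the server could construct from earlier rounds. We arrange this with two coupled log-sum-exp recursions, in which a fresh pair of gates is always strong enough to cancel what the earlier coordinates let through. Each round then reveals only one coordinate and its gates. The details are in Appendix A.

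### 3.3 A matching outer optimizer

The method has an outer learning rate $\gamma$, a momentum cap $K\ge1$, and an accumulation count $n$. It takes $N=\lfloor R/n\rfloor$ outer steps, starting from $u_0=z_0=0$. Let $k_i=\min\{1+i/2,K\}$. In step $i=0,\dots,N-1$, it broadcasts

$$
x^{(i)}=(1-1/k_i)u_i+z_i/k_i
$$

for $n$ rounds. With $\Delta_i$ equal to $x^{(i)}$ minus the average of the $nM$ returned models, it sets

$$
u_{i+1}=x^{(i)}-\gamma\Delta_i,\qquad z_{i+1}=z_i-\gamma k_i\Delta_i. \tag{3}
$$

The output is the average of $u_1,\dots,u_N$ with weights proportional to $\omega_i=k_{i-1}^2-k_i^2+k_i$ for $i<N$ and $\omega_N=k_{N-1}^2$. This is Nesterov's method with momentum that grows and then stays constant. The choice $K=1$ gives outer gradient descent.

**Theorem 2.** *Suppose that $\eta\le1/L$ and $\sigma\le LD\sqrt{MRH}$, and let $\gamma=\max\{1,1/(10\eta LH)\}$. For suitable $K$ and $n$, method (3) has error $\lesssim\mathcal R\log(e+\eta LH)$ on every instance satisfying Assumptions 1 and 2.*

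If the condition on $\sigma$ fails, returning $x_0$ is already optimal up to a constant, by Theorem 1. The method uses only averaged models, so seeing individual models does not improve the minimax rate.

### 3.4 The accelerated guarantee of Khaled et al.

Let $\Delta_r=x_r-\frac1M\sum_m y_{m,r,H}$. For $0<\gamma\le1$ and $\eta\le1/(2L)$, Khaled et al. study the method

$$
x_r=\frac{ru_r+2z_r}{r+2},\qquad u_{r+1}=x_r-\Delta_r,\qquad z_{r+1}=z_r-\frac{\gamma(r+1)}2\Delta_r, \tag{4}
$$

with $u_0=z_0=x_0$. Their Theorem 3 bounds the error of $u_R$ by

$$
\frac{2D^2}{\gamma\eta HR^2}+\frac{RL\eta^2\sigma^2H}{2M}+\frac{RL^2\eta^3\sigma^2H^2}2+\frac{\gamma\eta\sigma^2R}{2M}. \tag{5}
$$

**Proposition 1.** *No outer optimizer has error at most a constant times (5) for all parameters and instances. Under the stated conditions on $\gamma$ and $\eta$, method (4) does satisfy*

$$
\mathbb Ef(u_R)-f(x_*)\le\frac{2D^2}{\gamma\eta HR^2}+12RL\eta^2\sigma^2H+\frac{R\eta\sigma^2}M .
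$$

Our counterexample uses the inner learning rate prescribed by their Corollary 1, so that corollary fails as well. The gap in their proof is the replacement of $\mathbb E\langle g(y_{h'}),\nabla f(y_h)\rangle$ by $\mathbb E\langle\nabla f(y_{h'}),\nabla f(y_h)\rangle$ for $h'<h$ on the same worker. These differ because $y_h$ depends on the noise at step $h'$.

## 4 Conclusion and Future Work

We determined, up to logarithmic factors, the best error that an outer optimizer can guarantee with a given inner learning rate. Drift limits the final accuracy, the duration of acceleration, and the number of useful workers, whatever the server does.

Our hard instances have very large dimension, and their noise law depends irregularly on the query point, as Assumption 2 permits. We do not know whether the term $L_\eta\rho D/\sqrt R$ persists for additive noise or for gradients of smooth convex sample losses. We also keep $\eta$ and $H$ fixed across rounds. Learning rate schedules, the cases $2\le H\le8$, and the logarithmic gaps remain open.

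## References

- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Z. Charles, J. Konečný (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- O. Devolder, F. Glineur, Y. Nesterov (2013). Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper.
- O. Devolder, F. Glineur, Y. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*.
- J. Diakonikolas, C. Guzmán (2019). Lower bounds for parallel and randomized convex optimization. *COLT*.
- A. Douillard et al. (2023). DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105.
- P. Dvurechensky, A. Gasnikov (2016). Stochastic intermediate gradient method for convex problems with stochastic inexact oracle. *Journal of Optimization Theory and Applications*.
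- M. Glasgow, H. Yuan, T. Ma (2022). Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*.
- C. Guzmán, A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer (2025). Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang (2026). What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- S. Reddi et al. (2021). Adaptive federated optimization. *ICLR*.
- M. Schliserman, U. Sherman, T. Koren (2024). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint.
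- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.
- N. Sharma, L. Gomezjurado Gonzalez, G. Talluri, S. Chandar, H. Naganuma (2026). Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
- M. Wang (2026). Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- B. Woodworth et al. (2020). Is Local SGD better than minibatch SGD? *ICML*.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.

# Supplementary material

We use the standard fact that $y\mapsto y-\eta\nabla f(y)$ is nonexpansive when $f$ is convex and $L$-smooth and $\eta\le2/L$. In every dimension, we write

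$$
\chi(v)=\sqrt{1+\|v\|^2}-1 .
$$

This function is convex, 1-Lipschitz, and 1-smooth.

## A Proof of the lower bound

Throughout this appendix, $\lambda=L_\eta/400$ and $\epsilon=\eta\lambda$. In particular, $\epsilon H\le1/400$.

### A.1 From chains to arbitrary outer optimizers

**Definition.** A *chain* with radius $a$, gap $\mathcal G>0$, and noise level $\nu$ consists of a function $F:\mathbb R^n\to\mathbb R$ and coordinate subspaces $\{0\}=V_0\subset\dots\subset V_R$ with three properties.

- **(C1)** $F$ is convex, 5-Lipschitz, and 302-smooth, and it has a minimizer of norm at most $a$.
- **(C2)** $F\ge\min F+\mathcal G$ on $V_R$.
- **(C3)** For each $1\le j\le R$ and $Y_0\in V_{j-1}$, there are noise vectors with $\|\xi_h\|\le\nu$ for which the iteration
$$Y_{h+1}=Y_h-\epsilon\nabla F(Y_h)+\xi_h$$
always ends at $Y_H\in V_j$. Here $\xi_h$ is an independent fair sign $\varsigma_h$ times a Borel function of $(Y_0,\varsigma_0,\dots,\varsigma_{h-1})$.

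The intermediate iterates in (C3) may leave $V_j$.

**Lemma 1.** *Suppose that a chain and a number $\ell>0$ satisfy $\ell a\le D$ and $\ell\nu<\eta\sigma$. Then every outer optimizer has error at least $\lambda\ell^2\mathcal G/4$ on some instance.*

*Proof.* We take $f(x)=\lambda\ell^2\Phi(x/\ell)$ for a convex, 400-smooth function $\Phi$, so that $f$ is $L$-smooth. Measure positions in units of $\ell$. A worker step becomes $y\leftarrow y-\epsilon\nabla\Phi(y)+\xi$, where the centered noise $\xi$ may have variance up to $(\eta\sigma/\ell)^2$. Fix $\tau>0$ with $\nu^2+2\tau^2\le(\eta\sigma/\ell)^2$, and normalize $F(0)=0$.

In Steps 1 to 3, the oracle may remember the current broadcast and the worker's earlier signs in that round. Step 4 removes this memory.

**Step 1: the random instance.** Let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns. Put

$$
J=11H(6\epsilon+\nu)+1,\qquad T_0=11a+1,\qquad B=T_0+2^{R+4}J+6,
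$$

and independently draw $T$ uniformly from $[T_0,B-6]$. Let $\psi(z)=(z+1)^2/4$ for $|z|\le1$ and $\psi(z)=\max\{z,0\}$ otherwise. Define

$$
\Gamma(x)=6\chi(x)-F(U^\top x),\qquad \Phi(x)=F(U^\top x)+\psi(\Gamma(x)-T).
$$

The function $\Gamma$ is 11-Lipschitz and satisfies $\|x\|-6\le\Gamma(x)\le11\|x\|$.

The function $\Phi$ is a convex, coordinatewise nondecreasing function of the pair $F(U^\top x)$ and $6\chi(x)-T$, and it dominates both. It is therefore convex. Its smoothness constant is at most $302+11^2/2\le400$. Since $T\ge11a+1$, it agrees with $F(U^\top x)$ on the ball of radius $a$. Hence $\min\Phi=\min F$, and the minimum is attained in that ball.

Let $\Pi_k$ be the projection onto $V_k$, and write $\operatorname{tail}_k(x)=\|(I-\Pi_k)U^\top x\|$. Set $\delta_k=\vartheta^{R-k}\mathcal G/10$, with $\vartheta\in(0,1)$ chosen below. We have

$$
\|x\|>B\ \text{ or }\ \operatorname{tail}_R(x)\le\delta_R\quad\Longrightarrow\quad\Phi(x)\ge\min\Phi+\mathcal G/2. \tag{6}
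$$

In the first case, $\Phi(x)\ge6\chi(x)-T\ge0=F(0)$, and (C2) applies at $0$. In the second, we use (C2) and the Lipschitz bound.

Give a broadcast $x$ the label *far* if $\Gamma(x)\ge T$. Otherwise, its label is the least $k\le R-1$ with $\operatorname{tail}_k(x)\le\delta_k$, if there is one. For label $k$, the oracle adds the noise $U\xi_h$, where $\xi_h$ is given by (C3) with $j=k+1$ and $Y_0=\Pi_kU^\top x$. In the other cases it adds no such noise. In every case, it also adds an independent $\mathcal N(0,\tau^2I/d)$ vector at the last local step.

**Step 2: broadcasts avoid the transition region.** Define an *ideal process* with the same noise rule. In it, workers use the objective $6\chi$ after a far broadcast and the objective $F(U^\top\cdot)$ after any other broadcast.

Workers evaluate gradients within distance $H(6\epsilon+\nu)$ of the broadcast. So the real and ideal processes agree as long as every broadcast satisfies $|\Gamma(x_r)-T|>J$.

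Fix all randomness except $T$. The ideal process depends on $T$ only through one bit per round, namely whether the broadcast is far. As $T$ varies, it therefore produces fewer than $2^R$ distinct broadcasts. Each violates the condition above only for $T$ in an interval of length $2J$. Thus the two processes disagree with probability at most $1/8$.

**Step 3: later coordinates stay hidden.** Fix $T$. In the ideal process, consider the events

$$
E_r=\{\|x_r\|\le B,\ \operatorname{tail}_r(x_r)>\delta_r\},\qquad 0\le r\le R.
$$

The event $E_0$ is empty. Modify the process to treat $x_r$ as far whenever $E_r$ occurs. This does not change the probability of $\bigcup_rE_r$. Every point of norm greater than $B$ is far, so the label in round $r$ now lies in $\{\text{far},0,\dots,r\}$. Let $\mathbb P$ be the resulting joint law of $U$, the seed, the labels, the signs, and the returned models.

Define a reference law $\mathbb Q$ by making two changes.

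- The label in round $r$ is drawn uniformly from its $r+2$ possible values.
- For label $k$, a worker returns $x_r+U(Y_H-Y_0)$ plus the Gaussian vector, where $(Y_h)$ is the run in (C3) from $Y_0=\Pi_kU^\top x_r$.

Under $\mathbb P$, such a worker returns $x_r+U(Y'_H-Y'_0)$ plus the Gaussian vector, where $(Y'_h)$ starts at $U^\top x_r$ and uses the same vectors $\xi_h$. Nonexpansiveness gives $\|Y'_H-Y_H\|\le\|Y'_0-Y_0\|\le\delta_r$. The two Gaussian means therefore differ by at most $2\delta_r$. For the history up to the choice of $x_r$, the chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le R\log(R+1)+2RMd\,\delta_{r-1}^2/\tau^2 .
$$

Under $\mathbb Q$, property (C3) implies that $x_r$ depends on $U$ only through the columns belonging to $V_r$. Given these columns and $x_r$, each other column is uniform on the unit sphere of a subspace of dimension at least $d/2$, provided $d\ge2n$. The spherical cap bound and a union bound yield

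$$
\mathbb Q(E_r)\le2n\exp\Big(-\frac{d\delta_r^2}{4nB^2}\Big).
$$

By data processing, $\mathbb P(E_r)\log(1/\mathbb Q(E_r))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Therefore

$$
\mathbb P(E_r)\le\frac{8nRMB^2\vartheta^2}{\tau^2}+o(1)\qquad\text{as }d\to\infty,
$$

uniformly in $T$ and in the outer optimizer. Choose $\vartheta$ small and then $d$ large, so that the right side is at most $1/(8R)$.

Together with Step 2 and (6), this shows that $\Phi(x_R)\ge\min\Phi+\mathcal G/2$ with probability at least $3/4$.

**Step 4: removing the memory.** Add one coordinate $\zeta$, on which $\Phi$ does not depend. A *state* consists of a broadcast $(x,\zeta_0)$ and a list of $h\le H-1$ signs. Choose a Borel injection $\iota$ from the states with $h\ge1$ into a Lebesgue-null subset of $[0,1)$. Draw $\omega$ uniformly from $[0,1)$, and assign to each such state $S$ the lattice

$$
\mathcal L_S=\frac\tau H\big(\mathbb Z+\omega+\iota(S)\big).
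$$

These lattices are disjoint, and their union is a null set.

At a query $(y,\zeta)$, the oracle adopts state $S$ if $\zeta\in\mathcal L_S$. Otherwise it treats $(y,\zeta)$ as a broadcast with no signs yet. It draws the next sign and produces the noise of Step 1 in the first $d$ coordinates. It also moves $\zeta$ by centered noise, as follows.

- Before the last local step, it rounds $\zeta$ without bias to a neighboring point of the lattice of the new state.
- At the last step, it moves $\zeta$ without bias to one of $\zeta_0\pm\tau$. If $|\zeta-\zeta_0|>\tau$, it leaves $\zeta$ unchanged. This exception cannot occur in a round that starts off the lattices.

For fixed $(U,T,\omega)$, the law of this oracle depends only on the query point. It is unbiased everywhere and has variance at most $\nu^2+2\tau^2$, so Assumption 2 holds.

Until a broadcast lands on a lattice, the server receives the models of Step 1, with last coordinates $\zeta_0\pm\tau$ given by independent fair signs. The process in which this always happens does not involve $\omega$. It is a run of a randomized outer optimizer in $\mathbb R^d$, so Steps 1 to 3 apply to it. By Fubini's theorem, its broadcasts land on a lattice with probability zero.

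The expected error of $\Phi$, averaged over $(U,T,\omega)$, is thus at least $3\mathcal G/8$. Fixing a suitable value of $(U,T,\omega)$ proves the lemma. ∎

### A.2 The hard function

A point $X\in\mathbb R^{5R+1}$ consists of $R$ blocks $(q_j,v_j^+,v_j^-)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ and a last coordinate $w$. The vectors $v_j^\pm$ are the gates. Let $V_j$ be the span of the first $j$ blocks, and define the norm

$$
|X|_1=|w|+\sum_j\big(|q_j|+\|v_j^+\|+\|v_j^-\|\big).
$$

Fix $\theta\in\{0,1\}$. The choice $\theta=1$ will give the $R^{-1/2}$ term, and $\theta=0$ will give the floor. Set

$$
\beta=(100R)^{-\theta/2},\qquad n_j=101R-j+1,\qquad p_j=\frac2{3n_j}.
$$

Note that $\sum_{j\le R}p_j\le1/150$. Starting from $A_{R+1}^\pm=\pm\beta w$, define for $j=R,\dots,1$

$$
\begin{aligned}
z_j^\pm&=\tfrac12A_{j+1}^\mp-A_{j+1}^\pm\pm\tfrac32\theta q_j+\chi(v_j^\pm),\\
A_j^\pm&=A_{j+1}^\pm+\log\big(1-p_j+p_je^{z_j^\pm}\big).
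\end{aligned}
$$

Let $A=A_1^+$. Each logarithm is at least $\log(1-p_j)$, so

$$
A(X)\ge\beta w-1/100\qquad\text{for all }X. \tag{7}
$$

To describe derivatives, put

$$
P_j^\pm=\frac{p_je^{z_j^\pm}}{1-p_j+p_je^{z_j^\pm}},\qquad
W_j=\begin{pmatrix}1-P_j^+&P_j^+/2\\ P_j^-/2&1-P_j^-\end{pmatrix}.
$$

Let $\mu_j=(\mu_j^+,\mu_j^-)=(1,0)W_1\cdots W_{j-1}$ and $m_j=\mu_j^++\mu_j^-\le1$. When the blocks before $j$ are fixed, $A$ is a function of $(A_j^+,A_j^-)$, and its partial derivatives are $\mu_j^\pm$.

**Lemma 2 (Regularity).** *The function $A$ is convex, 5-Lipschitz, and 202-smooth, and $|\nabla A|_1\le6$. With the blocks before $j$ fixed, it is also convex as a function of $(A_j^+,A_j^-)$.*

*Proof.* The function $A_j^\pm$ is a weighted log-sum-exp of $A_{j+1}^\pm$ and $\frac12A_{j+1}^\mp\pm\frac32\theta q_j+\chi(v_j^\pm)$. Both convexity claims follow by induction. So does the Lipschitz bound for every $A_j^\pm$, because $\frac52+\frac32+1=5$. It follows that $z_j^\pm$ is 10-Lipschitz.

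Since $m_{j+1}=m_j-\frac12\sum_\pm\mu_j^\pm P_j^\pm$, we have $\sum_{j,\pm}\mu_j^\pm P_j^\pm\le2$. The gradient is given by

$$
\partial_{q_j}A=\tfrac32\theta(\mu_j^+P_j^+-\mu_j^-P_j^-),\qquad
\nabla_{v_j^\pm}A=\mu_j^\pm P_j^\pm\nabla\chi(v_j^\pm),\qquad
\partial_wA=\beta(\mu_{R+1}^+-\mu_{R+1}^-).
$$

Hence $|\nabla A|_1\le3+2+1$. Finally, let $\mathrm d$ denote differentiation along a unit vector. Unrolling the recursion gives

$$
\mathrm d^2A=\sum_{j,\pm}\mu_j^\pm P_j^\pm\Big[\mathrm d^2\chi(v_j^\pm)+(1-P_j^\pm)(\mathrm dz_j^\pm)^2\Big]\le2(1+100).\qquad∎
$$

The server can make $m_j$ exponentially small by its choice of the earlier blocks. We therefore need to control relative changes of $m_j$, uniformly in $R$.

**Lemma 3 (Multiplicative stability).** *For every $j$, the function $\log m_j$ is 36-Lipschitz with respect to $|\cdot|_1$.*

*Proof.* Let $\mathsf u_j=(1,1)^\top$ and $\mathsf u_i=W_i\mathsf u_{i+1}$ for $i<j$. The two entries of each $\mathsf u_i$ are within a factor of 2 of each other. Indeed, if this holds at $i+1$, then

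$$
\tfrac12\mathsf u_{i+1}^\mp\le\mathsf u_i^\pm\le\mathsf u_{i+1}^\pm,
$$

which gives it at $i$. Regard $m_j=\mu_iW_i\mathsf u_{i+1}$ as a polynomial in the variables $P$. Then

$$
\Big|\frac{\partial m_j}{\partial P_i^\pm}\Big|=\mu_i^\pm\big(\mathsf u_{i+1}^\pm-\tfrac12\mathsf u_{i+1}^\mp\big)\le\tfrac32\mu_i^\pm\mathsf u_{i+1}^\mp\le3\mu_i^\pm\mathsf u_i^\pm\le3m_j .
$$

Now differentiate along a vector $\mathrm dX$, and write

$$
s_i^\pm=P_i^\pm\,\mathrm dz_i^\pm=\mathrm dA_i^\pm-\mathrm dA_{i+1}^\pm .
$$

Since $|\mathrm dP_i^\pm|\le|s_i^\pm|$, we obtain $|\mathrm d\log m_j|\le3\sum_{i,\pm}|s_i^\pm|$.

To bound this sum, put $r_i^\pm=\frac12\mathrm dA_i^\mp-\mathrm dA_i^\pm$ and $e_i^\pm=\pm\frac32\theta\,\mathrm dq_i+\mathrm d\chi(v_i^\pm)$. Then

$$
\mathrm dz_i^\pm=r_{i+1}^\pm+e_i^\pm,\qquad r_i^\pm=(1-P_i^\pm)\,\mathrm dz_i^\pm-e_i^\pm+\tfrac12s_i^\mp .
$$

Consequently,

$$
|r_i^\pm|\le|r_{i+1}^\pm|+2|e_i^\pm|-|s_i^\pm|+\tfrac12|s_i^\mp| .
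$$

Summing over $i\le R$ and both signs gives

$$
\tfrac12\sum_{i,\pm}|s_i^\pm|\le3|\mathrm dw|+2\sum_{i,\pm}|e_i^\pm|\le6|\mathrm dX|_1.\qquad∎
$$

For $0\le j\le R$, let $\phi_j$ be the vector with $q_i=\theta$ for $i>j$, with $w=1/\beta$, and with all other entries zero. This is the revealing direction from the proof sketch.

**Lemma 4 (The undiscovered coordinates).** *Let $X\in V_j+c\phi_j$, where $|c|\le1$ or $\theta=1$. Then $|A_{j+1}^\pm(X)\mp c|\le1/20$, and*

$$
\nabla A_{j+1}^\pm(X)=\pm a^\pm\,\phi_j/\|\phi_j\|^2\qquad\text{for some }a^\pm\in[0.95,1].
$$

*Proof.* First let $\theta=1$, so that $\|\phi_j\|^2=n_{j+1}$. We show by downward induction that $A_{j+1}^\pm=\pm c$ and $a^\pm=1$. This holds for $j=R$. If it holds for $j$, then on $V_{j-1}+c\phi_{j-1}$ we have $z_j^\pm=0$. Thus $A_j^\pm=\pm c$ and $P_j^\pm=p_j$. Writing $\mathbf e_j$ for the unit vector of $q_j$, we get

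$$
\pm\nabla A_j^\pm=\big(1-\tfrac32p_j\big)\frac{\phi_j}{n_{j+1}}+\tfrac32p_j\mathbf e_j=\frac{\phi_{j-1}}{n_j}.
$$

Now let $\theta=0$, so that $\phi_j$ is the unit vector of $w$. For $i>j$ the gates vanish, so $\nabla A_i^\pm$ is a multiple of $\phi_j$. Also, $A_i^\pm$ lies between $A_{i+1}^\pm$ and $\frac12A_{i+1}^\mp$. By induction, $|A_i^\pm|\le1$ and $|\partial_wA_i^\pm|\le1$. Hence $|z_i^\pm|\le3/2$ and $P_i^\pm\le4.5p_i$.

Passing from $i+1$ to $i$ therefore changes the value by at most $4.5p_i$ and the derivative by at most $6.75p_i$. Both sums over $i$ are below $1/20$. ∎

### A.3 Exact cancellation

**Lemma 5.** *If $H\ge9$, then $A$ satisfies (C3) with $\nu=\sqrt{19/H}\,(10+\log R)$. Moreover, $A(Y_h)\ge-1/50$ along each of the runs in (C3).*

*Proof.* Fix $j$ and $Y_0\in V_{j-1}$. Define $b>0$ by $\sqrt{1+b^2}-1=\log(30/p_j)$. Since $30/p_j\le4545R$, we have $b\le10+\log R$. Let $h_0=\lfloor H/9\rfloor$, so that $H/18\le h_0\le H/9$.

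**A family of noise rules.** For $\alpha\in[-1,1]$, we add noise only to the gate $v_j^+$ if $\alpha\ge0$, and only to $v_j^-$ if $\alpha<0$. Call this gate $v$. We enforce the schedule

$$
\|v_h\|^2=\alpha^2b^2\min\{1,h/h_0\}.
$$

A gradient step multiplies $v_h$ by a scalar in $[1-\epsilon,1]$. Choose $\xi_h$ perpendicular to $v_h$ in the plane of the gate, using a fixed direction if $v_h=0$. Give it the sign $\varsigma_h$ and the length that restores the schedule. By Pythagoras' theorem,

$$
\|\xi_h\|^2\le b^2/h_0+2\epsilon b^2\le19b^2/H .
$$

The function $A$ depends on $v$ only through $\|v\|$. All other coordinates of $Y_h$ are therefore independent of the signs, and they are continuous in $(Y_0,\alpha)$.

**The dynamics outside $V_j$.** By Lemma 4 and induction, $Y_h\in V_j+c_h\phi_j$, where $c_0=0$ and $c_{h+1}=c_h-\epsilon\pi_h/\|\phi_j\|^2$. Here $\pi_h$ is the value at $Y_h$ of

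$$
\pi=\mu_j^+Q^+-\mu_j^-Q^-,\qquad Q^\pm=(1-P_j^\pm)a^\pm-\tfrac12P_j^\pm a^\mp .
$$

Since $|\pi_h|\le1$ and $\|\phi_j\|\ge1$, we have $|c_h|\le1/400$, so Lemma 4 applies at every step. Inequality (7) then gives $A(Y_h)\ge-1/50$.

We also have $|q_j|\le\frac32\epsilon H$ throughout the run. Hence $|z_j^\pm-\chi(v_j^\pm)|\le1$, which has two consequences.

- If $v_j^\pm=0$, then $P_j^\pm\le ep_j\le0.1$, and so $Q^\pm\ge1/4$.
- If $\|v_j^\pm\|=b$, then $p_je^{z_j^\pm}\ge30/e$. Thus $P_j^\pm\ge0.9$, and so $Q^\pm\le-1/4$.

The gate of block $j$ that receives no noise stays at zero.

**The two endpoints.** Take $\alpha=1$. Let $\widehat Y_h$ be $Y_h$ with $v_j^+$ replaced by $(b,0)$, and put $\widehat m_h=m_j(\widehat Y_h)$. By Lemma 2, any two of these points are within $6\epsilon H$ in $|\cdot|_1$. Lemma 3 gives

$$
\max_h\widehat m_h\le e^{216/400}\min_h\widehat m_h\le2\min_h\widehat m_h .
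$$

For $h\ge h_0$, the two consequences above give $\pi_h\le-\widehat m_h/4$. For $h<h_0$, we have

$$
\pi_h\le\mu_j^+(Y_h)\le\mu_j^+(\widehat Y_h)\le\widehat m_h .
$$

The middle inequality follows from the last claim of Lemma 2. Replacing $Y_h$ by $\widehat Y_h$ increases $A_j^+$ and leaves $A_j^-$ and the earlier blocks unchanged, so it cannot decrease the partial derivative $\mu_j^+$.

Since $H-h_0\ge8h_0$,

$$
\sum_{h<H}\pi_h\le h_0\max_h\widehat m_h-2h_0\min_h\widehat m_h\le0 .
$$

Thus $c_H\ge0$ at $\alpha=1$. Exchanging the two signs shows that $c_H\le0$ at $\alpha=-1$.

By continuity, some $\alpha$ gives $c_H=0$, that is, $Y_H\in V_j$. Choose the least such $\alpha$. It is a lower semicontinuous function of $Y_0$, and hence a Borel function. ∎

### A.4 Proof of Theorem 1

It suffices to prove each of the four terms separately.

**The two drift terms.** If $D\ge\ell\sqrt{101R}$, take $\theta=1$ and $\Lambda=D/(\ell\sqrt{101R})$. Otherwise take $\theta=0$ and $\Lambda=1$. In both cases $\Lambda\ge1$ and $\ell\Lambda\|\phi_0\|\le D$.

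Let $\varphi(z)=z$ for $z\ge-\Lambda/4$. Extend $\varphi$ so that $\varphi'$ is zero below $-\Lambda/2$ and rises linearly from 0 to 1 on $[-\Lambda/2,-\Lambda/4]$. Then $\varphi$ is convex, nondecreasing, 1-Lipschitz, and 4-smooth, with minimum $-3\Lambda/8$.

We check that $F=\varphi\circ A$ is a chain.

- By Lemma 2, $F$ is convex, 5-Lipschitz, and smooth with constant $202+4\cdot25=302$. By Lemma 4, $A(-\Lambda\phi_0)\le-\Lambda/2$, so $-\Lambda\phi_0$ minimizes $F$.
- By (7), $F\ge-1/100$ on $V_R$. Thus (C2) holds with $\mathcal G=\Lambda/3$.
- The runs in Lemma 5 stay in the open set $\{A>-\Lambda/4\}$, on which $F=A$. Thus (C3) holds.

The definition of $\ell$ gives $\ell\nu\le(\sqrt{19}/5)\,\eta\sigma<\eta\sigma$. Lemma 1 now gives error at least

$$
\frac{\lambda\ell^2\Lambda}{12}=\frac{L_\eta}{4800}\max\Big\{\ell^2,\ \frac{\ell D}{\sqrt{101R}}\Big\}.
$$

**The optimization term.** Here we use a classical chain. On $\mathbb R^{R+1}$, let $V_j$ be the span of the first $j$ coordinates, and define

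$$
N(q)=\max\Big\{0,\ \max_{i\le R+1}\big(q_i+8(R+1)-4i\big)\Big\},\qquad F(q)=\min_{q'}\Big\{N(q')+\tfrac12\|q-q'\|^2\Big\}.
$$

The Moreau envelope $F$ is convex, nonnegative, 1-Lipschitz, and 1-smooth, and $N-\frac12\le F\le N$. Moreover, $\nabla F(q)\in\partial N(q')$ for some $q'$ with $\|q'-q\|\le1$.

Suppose that $q\in V_j$ and $|q_j|\le1$. At such a point $q'$, piece $j$ of the maximum strictly exceeds every later piece. Hence $\nabla F(q)\in V_j$. Since $\epsilon H\le1$, property (C3) holds with $\nu=0$.

The point $-8(R+1)\mathbf 1$ is a minimizer with value zero, and $F\ge3(R+1)$ on $V_R$. So $F$ is a chain with $a=8(R+1)^{3/2}$ and $\mathcal G=3(R+1)$. Lemma 1, applied at scale $D/a$, gives error $\gtrsim L_\eta D^2/R^2$.

**The statistical term.** This is part of (1). For $M=1$, we apply (1) with a second, idle worker. ∎

## B Proofs of the upper bounds

### B.1 One outer step

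Write $t=\eta H$. Fix a broadcast $x$, let $\bar y$ be the average of $nM$ independent returned models, and put $G=(x-\bar y)/t$.

**Lemma 6.** *Let $\eta\le1/L$. For every fixed $z$,*

$$
\mathbb Ef(x-sG)\le f(z)+\mathbb E\Big[\langle G,x-z\rangle-\frac s2\|G\|^2\Big]+\delta \tag{8}
$$

*in each of the following cases.*

*(a) $t\le s\le1/(10L)$ and $\delta=4L\rho^2+s\sigma^2/(nMH)$.*

*(b) $s=t$ and $\delta=\eta\sigma^2\big(1+2\log(1+\eta LH)\big)$.*

*Proof.* Let $(y_h)$ be the run of one worker.

**(a)** For an independent copy $(y'_h)$, nonexpansiveness gives

$$
\mathbb E\|y_{h+1}-y'_{h+1}\|^2\le\mathbb E\|y_h-y'_h\|^2+2\eta^2\sigma^2 .
$$

Thus $\mathbb E\|y_h-\mathbb Ey_h\|^2\le\rho^2$ for $h\le H$. With $\bar G=\mathbb EG=\frac1H\sum_{h<H}\mathbb E\nabla f(y_h)$, it follows that $\mathbb E\|G-\bar G\|^2\le\sigma^2/(nMH)$.

Let $Z^2=\max_{h<H}\mathbb E\|y_h-x\|^2$. Each $\mathbb E\nabla f(y_h)$ is within $LZ$ of $\nabla f(x)$, and hence within $2LZ$ of $\bar G$. Therefore $Z\le t\|\bar G\|+2LtZ+\rho$. Since $Lt\le1/10$,

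$$
Z^2\le4\big(t^2\|\bar G\|^2+\rho^2\big).
$$

Convexity and smoothness give $f(u)\le f(z)+\langle\nabla f(y),u-z\rangle+\frac L2\|u-y\|^2$ for all $u$ and $y$. Set $y=y_h$, take expectations, and average over $h<H$. For every $u$, this yields

$$
f(u)\le f(z)+\langle\bar G,u-z\rangle+L\|u-x\|^2+LZ^2 .
$$

Now substitute $u=x-sG$ and take expectations. Inequality (8) follows from $Ls^2+4Lt^2\le s/2$ and $0\le\mathbb E\|G\|^2-\|\bar G\|^2\le\sigma^2/(nMH)$.

**(b)** Let $\mathbb E_h$ denote expectation given $y_0,\dots,y_h$. Smoothness gives

$$
\mathbb E_hf(y_{h+1})\le f(y_h)-\tfrac\eta2\|\nabla f(y_h)\|^2+\tfrac12L\eta^2\sigma^2 .
$$

Combining this with convexity shows that, for any $z$ determined by $y_0,\dots,y_h$,

$$
\mathbb E_hf(y_{h+1})\le f(z)+\frac{\|y_h-z\|^2-\mathbb E_h\|y_{h+1}-z\|^2}{2\eta}+\eta\sigma^2 .
$$

We use the suffix averaging argument of Shamir and Zhang (2013). Let $S_k=\frac1k\sum_{h=H-k+1}^H\mathbb Ef(y_h)$. The first inequality gives $S_k-\mathbb Ef(y_{H-k})\le kL\eta^2\sigma^2$. The second, summed with $z=y_{H-k}$, bounds the same quantity by $\eta\sigma^2$. Hence

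$$
S_k-S_{k+1}=\frac{S_k-\mathbb Ef(y_{H-k})}{k+1}\le\eta\sigma^2\min\Big\{\frac1k,\eta L\Big\}\le\frac{2\eta\sigma^2}{k+1/(\eta L)} .
$$

Summing over $k<H$ gives $\mathbb Ef(y_H)\le S_H+2\eta\sigma^2\log(1+\eta LH)$. We bound $S_H$ by summing the second inequality with fixed $z$, and obtain

$$
\mathbb Ef(y_H)+\frac{\mathbb E\|y_H-z\|^2}{2t}\le f(z)+\frac{\|x-z\|^2}{2t}+\delta .
$$

By Jensen's inequality, the same holds with $\bar y=x-tG$ in place of $y_H$. Expanding the square gives (8). ∎

### B.2 Proof of Theorem 2

Let $s=\gamma t=\max\{t,1/(10L)\}$, so that $1/s\le10L_\eta$. Write $e_i=\mathbb Ef(u_i)-f(x_*)$ and $d_i=\mathbb E\|z_i-x_*\|^2$. Apply (8) conditionally on the past, with $z=(1-1/k_i)u_i+x_*/k_i$. Multiplying by $k_i^2$ and using convexity gives

$$
k_i^2e_{i+1}\le(k_i^2-k_i)e_i+\frac{d_i-d_{i+1}}{2s}+k_i^2\delta .
$$

Since $k_0=1$, summing yields

$$
\sum_{i=1}^N\omega_ie_i\le\frac{D^2}{2s}+K\delta\sum_{i<N}k_i .
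$$

The weights are nonnegative because $k_{i-1}\ge k_i-\frac12$, and their sum is $\sum_{i<N}k_i$. For $1\le K\le N$ we have $k_i\ge K(i+1)/(2N)$, so this sum is at least $NK/4$. By Jensen's inequality, the error is at most

$$
\frac{2D^2}{sNK}+K\delta. \tag{9}
$$

Let $K$ be the point of $[1,N]$ closest to $D/\sqrt{sN\delta}$. Then (9) is at most

$$
3\Big(\frac{D^2}{sN^2}+D\sqrt{\frac\delta{sN}}+\delta\Big). \tag{10}
$$

**Case 1: $\eta LH>1/10$.** Take $n=1$ and use Lemma 6(b). Since $\eta\sigma^2=\rho^2/t\le10L_\eta\rho^2$, the bound (10) is $\lesssim\mathcal R\log(e+\eta LH)$.

**Case 2: $\eta LH\le1/10$.** Here $L_\eta=L$. Put $\varepsilon=\sigma D/\sqrt{MRH}\le LD^2$, take $n=\lceil R\varepsilon/(LD^2)\rceil\le R$, and use Lemma 6(a). Since $N\ge R/(2n)$, we have

$$
\frac1N\le\frac2R+\frac{2\varepsilon}{LD^2},\qquad \frac{\sigma^2}{nMH}\le L\varepsilon,\qquad \frac{\sigma^2D^2}{nMHN}\le2\varepsilon^2 .
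$$

Up to constants, the three terms of (10) are therefore at most

$$
\frac{LD^2}{R^2}+\varepsilon,\qquad \frac{L\rho D}{\sqrt R}+\sqrt{L\rho^2\varepsilon}+\varepsilon,\qquad L\rho^2+\varepsilon,
$$

respectively. Each of these is $\lesssim\mathcal R$. ∎

### B.3 Proof of Proposition 1

Take $L=D=\gamma=1$, $H=9$, $\sigma=R$, $M=R^3$, and

$$
\eta=\Big(\frac4{3R^3\sigma^2H^3}\Big)^{1/4}=\Theta(R^{-5/4}).
$$

For large $R$, this is the learning rate prescribed by Corollary 1 of Khaled et al. The expression (5) is $O(R^{-3/4})$. However, $\rho=\Theta(R^{-1/4})$, so Theorem 1 gives worst-case error $\Omega(R^{-1/2}/\log^2R)$ for every outer optimizer. This proves the first claim.

For the second, Lemma 6 with $n=1$ shows that (8) holds for $s=t$ and

$$
\delta=12L\rho^2+\eta\sigma^2/M .
$$

Here we use part (a) if $\eta LH\le1/10$ and part (b) otherwise. Following Khaled et al., consider the potential

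$$
\Psi_r=r(r+1)\,\mathbb E[f(u_r)-f(x_*)]+\frac2{\gamma t}\,\mathbb E\|z_r-x_*\|^2 .
$$

Apply (8) conditionally on the past, with $z=(ru_r+2x_*)/(r+2)$, and multiply by $(r+1)(r+2)$. The inner product cancels against the one from the update of $z_r$, leaving

$$
\Psi_{r+1}-\Psi_r\le\frac{t(r+1)}2\big[\gamma(r+1)-(r+2)\big]\,\mathbb E\|G\|^2+(r+1)(r+2)\delta .
$$

The first term is nonpositive because $\gamma\le1$. Summing over $r<R$ gives

$$
\Psi_R\le\frac{2D^2}{\gamma t}+\frac{R(R+1)(R+2)}3\,\delta .
$$

Dividing by $R(R+1)$ and using $(R+2)/3\le R$ completes the proof. ∎
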